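\documentclass[12pt, letterpaper]{article}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand\gss{\mathcal{G}}
\newcommand\J{\mathbb{J}}
\newcommand\E{\mathbb{E}}
\newcommand\Ec{\mathcal{E}}

\title{A short convergence proof for Q-learning in discrete-time Markovian jump linear systems: A uniqueness approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Badfar and Tavassoli that Q-learning recovers the optimal gains of a mean-square stabilizable Markovian jump linear system (MJLS). As in their work, the transition probabilities are known, the measurements are exact, the regressions have full rank, and the input weights are positive definite. The learned gains, applied in reverse order, form an input whose finite-horizon cost is asymptotically at most the optimal cost. Since the optimal input is unique, these inputs converge to it, and their first values give the convergence of the gains. No monotonicity of value iteration and no theory of Riccati equations is used. The same argument covers the zero initial kernel and, when the optimal cost is positive definite or the optimal controller is stabilizing, every positive semidefinite initial kernel. A scalar example shows that nonzero initial kernels need some condition of this kind.
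\end{abstract}

\section{Introduction}
A Markovian jump linear system (MJLS) is a linear plant whose coefficients are selected at each step by a finite Markov chain. Its quadratic optimal controller is a mode-dependent state feedback, described by coupled algebraic Riccati equations (CARE) \citep{chizeck1986,costa2005}. These equations involve the plant matrices, and reinforcement learning offers a way to obtain the controller from data instead. In \citet{badfar2024}, the authors fit one quadratic Q-function per mode by least squares (LS). Their main result, Theorem~3 of that paper, states that the learned gains tend to the model-based optimal gains. More recently, \citet{zhang2026} analyze other Q-learning algorithms for regime-switching systems through Lyapunov iterations.

The proof in \citet{badfar2024} rests on three lemmas, a theorem and a corollary about value iteration started from zero, along the lines of \citet{altamimi2008}. The shortest earlier argument that we know is the classical one for the Riccati recursion, which carries over to MJLS \citep[Proposition~4.4.1]{bertsekas2005}. It shows that the iterates started from zero increase and are bounded, that their limit solves the Riccati equation, and that this solution gives the optimal cost. Other initial values are then treated by a two-sided comparison, and the gains by continuity. \citet[Theorem~2.1]{ferrante2012} give this argument for the zero initial value without detectability, and \citet[Theorem~4]{lee2021} gives a version for Q-function kernels.

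All of these proofs reach the gains through the value functions. Infinite horizon optimization has another method, which takes limits of the decisions themselves. \citet{grinold1977} applies it to linear programs. In \citet{schochetman1989}, the authors deduce convergence of finite-horizon optima from compactness and uniqueness, for discounted problems with compact decision sets. \citet{rodrigues2022} uses weak compactness for continuous-time systems with a terminal cost, under an additional assumption on the finite-horizon trajectories.

We borrow this compactness and uniqueness principle, together with ordinary finite-horizon dynamic programming. The contribution of this paper is to show that these two facts alone prove the theorem of \citet{badfar2024}, under the stabilizability and data assumptions of that work. One elementary lemma, which does not mention the algorithm, replaces the whole analysis of value iteration. The CARE plays no part in the convergence argument, and its solvability comes out as a by-product. The same inequality handles the zero initial kernel and, if the optimal cost is positive definite or the optimal controller is stabilizing, all positive semidefinite initial kernels. The original algorithm allows such kernels, although its proof treats only zero.

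Section~\ref{sec:background} describes the system and the problem. Section~\ref{sec:finite} proves the lemma on nearly optimal inputs, and Section~\ref{sec:q} applies it to Q-learning. Section~\ref{sec:example} examines the role of the initialization, and Section~\ref{sec:conclusion} concludes.

\vspace{\baselineskip}
\noindent\textbf{Notation:} A symbol such as $P$ stands for a family $(P_1,\dots,P_N)$ of matrices, one for each mode. We write $P\ge0$ or $P>0$ when every member is symmetric and positive semidefinite or positive definite, respectively. Probability, expectation and the Euclidean norm are written $\mathbb{P}$, $\E$ and $\|\cdot\|$. The subscript $k$ is time and the superscript $j$ is the iteration index.

\section{Background and problem statement}\label{sec:background}
This section introduces the plant, the controller to be learned, and the data available for learning it.

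\subsection{System description}
Consider the MJLS
\begin{equation}\label{eq:sys}
\gss:\quad x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,
\end{equation}
where $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$, and $\theta_k$ is a Markov chain on $\Theta=\{1,\dots,N\}$ with transition probabilities $p_{i\ell}$. We put $\Ec_i(P)=\sum_{\ell}p_{i\ell}P_\ell$.

\begin{definition}\label{def:stable}
Gains $K$ are stabilizing if the feedback $u_k=-K_{\theta_k}x_k$ gives $\sum_{k}\E\|x_k\|^2<\infty$ from every initial pair $(x_0,\theta_0)$. The system $\gss$ is mean-square stabilizable if such gains exist.
\end{definition}

Fix an initial pair $(x_0,\theta_0)=(x,i)$. A \emph{history} is a finite mode sequence $h=(\theta_0,\dots,\theta_k)$ of positive probability. The chain is the only source of randomness in \eqref{eq:sys}, so any control law based on present and past states and modes makes $u_k$ a function of the history. We therefore regard an \emph{input} $u$ as a countable family of vectors $u(h)\in\mathbb{R}^m$, called its \emph{entries}. Convergence of inputs means convergence of each entry. On each history, the state is an affine function of finitely many entries.

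\subsection{Model-based optimal controller}
Let $Q\ge0$ and $R>0$, and let $r(\xi,v,i)=\xi^TQ_i\xi+v^TR_iv$ be the stage cost. For the fixed initial pair, define
\begin{equation}\label{eq:cost}
\begin{gathered}
\J_t(u)=\E\sum_{k=0}^{t-1}r(x_k,u_k,\theta_k),\\
\J(u)=\sup_t\J_t(u),\qquad \J^*=\inf_u\J(u).
\end{gathered}
\end{equation}
Each $\J_t$ is a continuous function of finitely many entries.

\begin{assumption}\label{as:stab}
The system $\gss$ admits stabilizing gains.
\end{assumption}

A stabilizing feedback has finite cost, so Assumption~\ref{as:stab} gives $\J^*<\infty$.

\begin{definition}\label{def:opt}
A pair $(P,K)$ with $P\ge0$ is the model-based optimal controller if, from every initial pair $(x,i)$, the feedback $u_k=-K_{\theta_k}x_k$ has cost $\J^*=x^TP_ix$, and if for all $i\in\Theta$
\begin{align}
K_i&=\big(R_i+B_i^T\Ec_i(P)B_i\big)^{-1}B_i^T\Ec_i(P)A_i,\label{eq:gain}\\
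P_i&=Q_i+A_i^T\Ec_i(P)A_i-A_i^T\Ec_i(P)B_iK_i.\label{eq:care}
\end{align}
\end{definition}

Equations \eqref{eq:gain} and \eqref{eq:care} form the CARE. There is at most one such pair, since $\J^*$ determines $P$. In \citet[Theorem~1]{badfar2024}, this pair is quoted from the literature, together with the property $P>0$, and it serves as the target of learning. Here its existence will be proved.

\subsection{Problem statement}
The aim is to show that Q-learning finds $K$ without using $A$ or $B$. For each iteration and each mode $i$, the learner has finitely many samples $(\xi,v,\xi^+)$. A sample consists of a state visited in mode $i$, the input actually applied, and the next state. Write $z=[\xi^T~v^T]^T$.

\begin{assumption}\label{as:data}
The transition probabilities are known, and the samples for mode $i$ satisfy $\xi^+=A_i\xi+B_iv$. For each iteration and mode, the only symmetric matrix $H$ with $z^THz=0$ on all samples is $H=0$.
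\end{assumption}

The last condition says that the normal matrix of the LS problem is invertible. The algorithm of \citet[equation~(62)]{badfar2024} inverts that matrix, so this condition is needed to define it.

\section{Finite-horizon approximation for MJLS}\label{sec:finite}
In this section, we show that inputs which are nearly as cheap as the optimum over longer and longer horizons must approach the optimal input.

\begin{lemma}\label{lem:unique}
Let Assumption~\ref{as:stab} hold and fix an initial pair. Then $\J$ has a unique minimizer $u^*$, and every sequence of inputs $u^j$ with
\begin{equation}\label{eq:near}
\limsup_{j\to\infty}\J_j(u^j)\le\J^*
\end{equation}
converges to $u^*$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:near}. For a history $h$ ending in mode $\ell$ at time $k$, we have $\mathbb{P}[h]\,u^j(h)^TR_\ell u^j(h)\le\J_j(u^j)$ for $j>k$, so each entry is bounded in $j$. By diagonal extraction, every subsequence has a further subsequence converging to some input $u$. Since $\J_t\le\J_j$ for $j\ge t$, continuity gives $\J_t(u)\le\J^*$ for every $t$. Thus $u$ minimizes $\J$. In particular a minimizer exists, because any sequence with $\J(u^j)\to\J^*$ satisfies \eqref{eq:near}.

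The cost is a sum of nonnegative convex terms, among them a strictly convex term in each entry. The midpoint of two distinct minimizers would therefore cost less than $\J^*$. Hence the minimizer is unique, and the whole sequence converges to it.
\end{proof}

\section{Q-learning}\label{sec:q}
We now recall the algorithm, build a sequence of inputs from its gains, and apply Lemma~\ref{lem:unique} to that sequence.

\subsection{Formulation of the algorithm}
The algorithm of \citet{badfar2024} starts from arbitrary gains $K^0$ and kernels $H^0\ge0$ of size $n+m$. For $j=0,1,\dots$ and $i\in\Theta$, it computes
\begin{subequations}\label{eq:alg}
\begin{align}
P_i^j&=\begin{bmatrix}I\\-K_i^j\end{bmatrix}^TH_i^j\begin{bmatrix}I\\-K_i^j\end{bmatrix},\label{eq:algP}\\
H_i^{j+1}&=\arg\min_{H=H^T}\sum\Big(z^THz-r(\xi,v,i)-(\xi^+)^T\Ec_i(P^j)\xi^+\Big)^2,\label{eq:algH}\\
K_i^{j+1}&=\big(H_i^{j+1,uu}\big)^{-1}H_i^{j+1,ux}.\label{eq:algK}
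\end{align}
\end{subequations}
The sum runs over the current samples for mode $i$, and the labels $ux$ and $uu$ denote the lower left and lower right blocks. The minus signs in \eqref{eq:algP} are missing from equation~(50) of that paper, but its convention $u=-Kx$ requires them. Since we study the limit, no stopping test is applied.

\subsection{Replay of the learned gains}
From a given initial pair, let $u^j$ be the input that applies the first $j$ learned gains, newest first:
\begin{equation}\label{eq:replay}
u_k^j=-K_{\theta_k}^{j-k}x_k^j\quad(0\le k<j),\qquad u_k^j=0\quad(k\ge j).
\end{equation}
Here $x^j$ is the resulting trajectory. This input serves only in the analysis. The next lemma is finite-horizon dynamic programming with terminal weight $P^0$.

\begin{lemma}\label{lem:replay}
Under Assumption~\ref{as:data}, the iteration \eqref{eq:alg} is well defined, $P^j\ge0$, and for all $z=[\xi^T~v^T]^T$
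\begin{equation}\label{eq:exact}
z^TH_i^{j+1}z=r(\xi,v,i)+(A_i\xi+B_iv)^T\Ec_i(P^j)(A_i\xi+B_iv).
\end{equation}
Moreover, for every initial pair $(x,i)$ and every input $u$ with trajectory $(x_k)$,
\begin{equation}\label{eq:dp}
\J_j(u^j)\le x^TP_i^jx\le\J_j(u)+\E\big[x_j^TP^0_{\theta_j}x_j\big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose $P^j\ge0$, as is true for $j=0$. The quadratic form on the right of \eqref{eq:exact} has zero residual in \eqref{eq:algH}, and by Assumption~\ref{as:data} no other form does. This proves \eqref{eq:exact}, whence $H^{j+1}\ge0$ and $H_i^{j+1,uu}\ge R_i>0$. So $K^{j+1}$ is defined and $P^{j+1}\ge0$. The minimum of \eqref{eq:exact} over $v$ is attained at $v=-K_i^{j+1}\xi$ and equals $\xi^TP_i^{j+1}\xi$. Since $x_{k+1}$ is determined by $\theta_0,\dots,\theta_k$, it follows for $0\le k<j$ that
\begin{equation*}
x_k^TP_{\theta_k}^{j-k}x_k\le r(x_k,u_k,\theta_k)+\E\big[x_{k+1}^TP_{\theta_{k+1}}^{j-k-1}x_{k+1}\mid\theta_0,\dots,\theta_k\big],
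\end{equation*}
with equality when $u=u^j$. Taking expectations and summing over $k$ gives the right inequality in \eqref{eq:dp}, with equality for $u=u^j$. The left inequality follows because $P^0\ge0$.
\end{proof}

\subsection{Convergence of the gains}

\begin{theorem}\label{th:main}
Let $Q\ge0$, $R>0$, and let Assumptions~\ref{as:stab} and~\ref{as:data} hold. Then the model-based optimal controller $(P,K)$ exists, and the gains generated by \eqref{eq:alg} satisfy
\begin{equation*}
\lim_{j\to\infty}K_i^j=K_i\qquad(i\in\Theta)
\end{equation*}
in each of the following cases:
\begin{itemize}
\item[(a)] $H^0=0$;
\item[(b)] $H^0\ge0$ is arbitrary and $P>0$;
\item[(c)] $H^0\ge0$ is arbitrary and $K$ is stabilizing.
\end{itemize}
\end{theorem}

\begin{proof}
Let $x^*$ be the trajectory of the minimizer $u^*$ of Lemma~\ref{lem:unique}. We first prove all the conclusions under the condition
\begin{equation}\label{eq:tail}
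\tau_j:=\E\big[(x_j^*)^TP^0_{\theta_j}x_j^*\big]\to0\quad\text{for every initial pair},
\end{equation}
and then check this condition in the three cases.

\emph{Convergence.} Taking $u=u^*$ in \eqref{eq:dp} gives
\begin{equation}\label{eq:key}
\J_j(u^j)\le x^TP_i^jx\le\J^*+\tau_j,
\end{equation}
so $u^j\to u^*$ by Lemma~\ref{lem:unique}. The first entry of $u^j$ is $-K_i^jx$, and $(x,i)$ is arbitrary, so $K^j$ has a limit $K$. Letting $j\to\infty$ in \eqref{eq:replay} with $k$ fixed gives $u_k^*=-K_{\theta_k}x_k^*$. Thus the limiting gains are optimal.

\emph{The Riccati equations.} For each $t$, the left inequality in \eqref{eq:key} gives $\J_t(u^*)=\lim_j\J_t(u^j)\le\liminf_jx^TP_i^jx$. Together with the right inequality, this shows $x^TP_i^jx\to\J^*$. By polarization, $P^j$ has a limit $P\ge0$ with $x^TP_ix=\J^*$. Substituting \eqref{eq:exact} into \eqref{eq:algK} and \eqref{eq:algP} and passing to the limit yields \eqref{eq:gain} and \eqref{eq:care}.

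\emph{The three cases.} In case (a), $P^0=0$ and $\tau_j=0$. The iteration can always be run from $H^0=0$ on the given samples, so this also proves that $(P,K)$ exists. In case (b), the Markov property and Definition~\ref{def:opt} give
\begin{equation*}
\E\big[(x_j^*)^TP_{\theta_j}x_j^*\big]=\J(u^*)-\J_j(u^*)\to0,
\end{equation*}
and hence $\E\|x_j^*\|^2\to0$. In case (c), the same limit holds by Definition~\ref{def:stable}. In both cases \eqref{eq:tail} follows.
\end{proof}

\begin{remark}
Case (b) is Theorem~3 of \citet{badfar2024}, with the target as described there and with every initialization that the algorithm allows. Case (a) covers the initialization used in the original proof, and it does not need $P>0$. Detectability and ergodicity are not used, although ergodicity helps in collecting samples for every mode.
\end{remark}

\begin{remark}
Bounding a terminal cost by the tail of the optimal cost, as in case (b), is a known device. See \citet{whittle1979}, \citet[Theorem~5.1]{yu2015} and \citet{rodrigues2022}.
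\end{remark}

\begin{remark}
The two accompanying claims of \citet{badfar2024} also follow. By \eqref{eq:exact}, the iterates do not depend on the samples, so excitation noise included in $v$ causes no bias. Also, $P>0$ implies that $K$ is stabilizing. Indeed, for each initial mode, $\E\|x_t^*\|^2$ is a quadratic form in $x$ that tends to zero. For some $t$ it is therefore at most $\frac12\|x\|^2$ for all initial pairs. The Markov property then gives $\E\|x_{k+t}^*\|^2\le\frac12\E\|x_k^*\|^2$ for all $k$, and the series in Definition~\ref{def:stable} converges.
\end{remark}

\section{Example analysis}\label{sec:example}
If $Q>0$, as in the simulation study of \citet{badfar2024}, then $P_i\ge Q_i>0$ and case (b) applies. For singular $Q$, stabilizability alone does not imply $P>0$, and the initial kernel can matter. The following example is of a standard type \citep{bertsekas2015}.

Take $N=n=m=1$, $A=2$, $B=R=1$ and $Q=0$. The system is stabilizable, and three pairwise linearly independent samples $z$ per iteration satisfy Assumption~\ref{as:data}. The zero input costs nothing, so $P=K=0$. By \eqref{eq:exact},
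\begin{equation*}
P^{j+1}=\frac{4P^j}{1+P^j},\qquad K^{j+1}=\frac{2P^j}{1+P^j}.
\end{equation*}
If $P^0=0$, all learned gains vanish, in agreement with case (a). If $P^0>0$, then
\begin{equation*}
\frac1{P^{j+1}}-\frac13=\frac14\Big(\frac1{P^j}-\frac13\Big),
\end{equation*}
so $P^j\to3$ and $K^j\to3/2$. The two limits of the gains differ. Whichever solution of the CARE is chosen as the target, convergence to it from every initial kernel thus requires a condition beyond stabilizability, such as those in (b) and (c).

\section{Conclusion}\label{sec:conclusion}
For a mean-square stabilizable MJLS with exact, full-rank data, the convergence of the Q-learning gains follows from the inequality \eqref{eq:key} and the uniqueness of the optimal input. This holds from the zero kernel, and from every positive semidefinite kernel when the optimal cost is positive definite or the optimal controller is stabilizing. Successive iterates are never compared, and no solution of the CARE is needed in advance. The argument uses compactness and gives no rate of convergence. Noisy measurements and estimated transition probabilities are not treated here and are natural extensions.

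\begin{thebibliography}{99}

\bibitem[Al-Tamimi et~al.(2008)]{altamimi2008}
Al-Tamimi, A., Lewis, F.~L., and Abu-Khalaf, M. (2008).
Discrete-time nonlinear HJB solution using approximate dynamic programming: Convergence proof.
\emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, 38(4):943--949.

\bibitem[Badfar and Tavassoli(2024)]{badfar2024}
Badfar, E. and Tavassoli, B. (2024).
Model-free optimal controller for discrete-time Markovian jump linear systems: A Q-learning approach.
arXiv:2408.03077.

\bibitem[Bertsekas(2005)]{bertsekas2005}
Bertsekas, D.~P. (2005).
\emph{Dynamic Programming and Optimal Control}, volume~I.
Athena Scientific.

\bibitem[Bertsekas(2015)]{bertsekas2015}
Bertsekas, D.~P. (2015).
Value and policy iteration in optimal control and adaptive dynamic programming.
arXiv:1507.01026.

\bibitem[Chizeck et~al.(1986)]{chizeck1986}
Chizeck, H.~J., Willsky, A.~S., and Casta\~non, D. (1986).
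Discrete-time Markovian-jump linear quadratic optimal control.
\emph{International Journal of Control}, 43(1):213--231.

\bibitem[Costa et~al.(2005)]{costa2005}
Costa, O.~L.~V., Fragoso, M.~D., and Marques, R.~P. (2005).
\emph{Discrete-Time Markov Jump Linear Systems}.
Springer.

\bibitem[Ferrante and Ntogramatzidis(2012)]{ferrante2012}
Ferrante, A. and Ntogramatzidis, L. (2012).
The generalised discrete algebraic Riccati equation in LQ optimal control.
arXiv:1201.3704.

\bibitem[Grinold(1977)]{grinold1977}
Grinold, R.~C. (1977).
Finite horizon approximations of infinite horizon linear programs.
\emph{Mathematical Programming}, 12:1--17.

\bibitem[Lee(2021)]{lee2021}
Lee, D. (2021).
Convergence of dynamic programming on the semidefinite cone.
arXiv:2106.09391.

\bibitem[Rodrigues(2022)]{rodrigues2022}
Rodrigues, S.~S. (2022).
Remarks on finite and infinite time-horizon optimal control problems.
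arXiv:2212.02238.

\bibitem[Schochetman and Smith(1989)]{schochetman1989}
Schochetman, I.~E. and Smith, R.~L. (1989).
Infinite horizon optimization.
\emph{Mathematics of Operations Research}, 14(3):559--574.

\bibitem[Whittle(1979)]{whittle1979}
Whittle, P. (1979).
A simple condition for regularity in negative programming.
\emph{Journal of Applied Probability}, 16(2):305--318.

\bibitem[Yu and Bertsekas(2015)]{yu2015}
Yu, H. and Bertsekas, D.~P. (2015).
A mixed value and policy iteration method for stochastic control with universally measurable policies.
\emph{Mathematics of Operations Research}, 40(4):926--968.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, X., Li, N., Li, X., and Xu, Z.~Q. (2026).
Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: Partial exploration and multiple behavior policies.
arXiv:2607.26456.

\end{thebibliography}
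\end{document}
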